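# Mining Bounded Workflow Nets from Logs with Unknown Error Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workflow logs omit events that happened and contain entries for events that did not. The rates of both errors vary from task to task and are seldom known. We show that the behavior of a workflow can nevertheless be learned, even when almost no trace is intact and the rates themselves are not identifiable. The result covers every bounded Petri net whose transitions are distinct tasks that change the marking. Cycles and unnested threads are allowed, and the distribution of runs is arbitrary. With high probability, the learned model allows no illegal run and accepts all but an $\varepsilon$ fraction of the true runs. Under a completeness condition, it is exact up to the given length bound. For a fixed token bound, time and sample size are polynomial for free-choice nets, nets of bounded arity and nested AND/OR workflows, and quasi-polynomial in general. We prove that the quasi-polynomial bound is necessary, and that it becomes polynomial when the rates are known.

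**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** Workflow mining, Petri nets, measurement error, sample complexity

## 1. MOTIVATION

An insurer that audits its claims process sees only a log. Payments are entered by a machine and are almost never missed. Phone calls are entered by a clerk and often are. Now and then an entry lands in the wrong file. When an approval is absent from a record, the auditor needs to know whether the process allows it to be skipped, or whether somebody failed to write it down.

Discarding unusual records does not settle the matter. If a case has 200 events and each is recorded with probability 0.9, fewer than one record in a billion is intact.

Silva, Zhang and Shanahan [15] treated this as a statistical problem. They gave each task its own unknown recording probability, and observed that a workflow might be recovered without estimating these probabilities. Their theorem concerns acyclic, nested graphs and is stated in terms of ordering and independence oracles. Its link to data rests on Markov and faithfulness conditions and on the absence of spurious entries. Cycles and consistency were left for future work. The rediscovery theorems that handle cycles [12, 16] assume correct traces.

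We give a finite-sample guarantee with cycles, missing entries and spurious entries together. It needs no nesting, no Markov condition and no faithfulness. What replaces them is conservation: a completed case has closed everything it opened. Recording errors disturb this balance, and we show that the disturbance reveals enough about the errors to undo their effect on the rules of the process.

Section 2 describes the model. Section 3 states the main theorem and gives the algorithm. Section 4 gives a matching lower bound, and Section 5 discusses earlier work. Proofs are in the appendix.

## 2. APPROACH

We first define a class of workflows and a parameter that governs the cost of learning them. We then place the usual representations in this class and describe the log.

### 2.1 GUARDED WORKFLOWS

The tasks are $1,\dots,n$, and $\dashv$ is an end marker. For a word $\sigma=t_1\cdots t_r$, let $x(\sigma)\in\mathbb N^n$ count the occurrences of each task. The *steps* of $\sigma$ are the pairs $(t_i,\,x(t_1\cdots t_{i-1}))$, together with $(\dashv,\,x(\sigma))$. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients.

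A *guarded workflow of degree* $k\ge1$ assigns a set $\Gamma_b$ of *guards* to each $b\in\{1,\dots,n,\dashv\}$. A guard is an integer polynomial $q$ in $n$ variables with $\deg q\le k$ and $\|q\|\le(2kn)^k$. The number of guards is not restricted. A word is a *run* if each of its steps $(b,x)$ satisfies $q(x)=0$ for all $q\in\Gamma_b$.

### 2.2 CONSERVATION LAWS

A *law* is a function $\ell(x)=A\cdot x-a$, with $A\in\{-k,\dots,k\}^n$, that vanishes on the count vector of every run. "As many reviews were finished as were requested" is an example. The law *covers* task $t$ if $A_t<0$. The negative of a law is again a law.

A workflow is *balanced* if every task is covered by some law. It has *overlap at most* $\kappa$ if some set of laws covers every task at least once and at most $\kappa$ times. Every balanced workflow has overlap at most $n$. The learner is not told the laws.

Some such condition is unavoidable. A task that is performed half of the time and always recorded gives the same log as a mandatory task that is recorded half of the time. Balance excludes the first explanation, in which an optional task has no effect on anything else.

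### 2.3 PETRI NETS AND AND/OR GRAPHS

**Bounded nets.** Consider a Petri net with one transition per task, incidence matrix $C$, initial marking $M^0$ and final marking $M^1$. Suppose that $M^1$, all reachable markings and all arc weights are bounded by $k$. The net is *safe* if $k=1$.

After a firing sequence with counts $x$, place $p$ holds $M_p(x)=M^0_p+C_p\cdot x$ tokens. If task $b$ needs $w\ge1$ tokens from $p$, give it the guard $\prod_{j=w}^k(M_p(x)-j)$. Give $\dashv$ the guards $M_p(x)-M^1_p$. By induction on prefixes, the runs are exactly the firing sequences from $M^0$ to $M^1$.

The functions $\pm(M_p(x)-M_p^1)$ are laws, which has three consequences.

- The net is balanced if every task changes the marking.
- If, moreover, no task changes more than $\Delta$ places (*arity* $\Delta$), the overlap is at most $\Delta$.
- A *free-choice* net without self-loops has overlap 1, whatever its arity. In such a net the sets of input places are nonempty, and any two are equal or disjoint. Choose one place $p$ from each distinct set and take the laws $M_p(x)-M_p^1$.

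**Nested workflows.** Consider an expression built from distinct tasks by binary sequence, exclusive choice and parallel composition, with no record of splits or joins. Such expressions describe the completed instances of the AND/OR graphs of [15] when parallel splits start all their threads and joins wait for all of them.

Define a linear form $y_E$ for each subexpression $E$. For a task, put $y_t=x_t$. For a choice between $E_1$ and $E_2$, put $y_E=y_{E_1}+y_{E_2}$. For a sequential or parallel composition, put $y_E=y_{E_1}$. The *equations of* $E$ are $1-y_E$, together with $y_{E_1}-y_{E_2}$ for each sequential or parallel composition within $E$. By induction, their common zeros in $\mathbb N^n$, restricted to the tasks of $E$, are the count vectors of executions of $E$. With $y_E=0$ in place of $y_E=1$, all these counts are zero.

Give $\dashv$ the equations of the whole expression. For each sequence $E_1;E_2$, give every task of $E_2$ the equations of $E_1$. No execution of $E_1$ properly contains another, so these guards say that $E_1$ has finished. We obtain a guarded workflow of degree 1 with the intended runs.

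Its overlap is 1. The subexpressions whose forms contain $x_t$ make a path upward from $t$, ending either at the root or at the second operand of a sequential or parallel composition. So exactly one equation has a negative coefficient at $t$.

### 2.4 TEMPORAL INFORMATION AND NOISE

An *instance* is a run of length at most $L$, with nondecreasing event times in a window $[0,1]$. Instances are drawn independently from an arbitrary distribution. Choices and scheduling may depend on the whole history and on hidden variables.

Each instance produces a *trace* as follows.

1. Each occurrence of task $t$ is kept independently with probability $\eta_t\in[\eta,1]$.
2. Spurious entries for $t$ are added by an independent Poisson process on $[0,1]$ with constant rate $\nu_t\in[0,L]$.

The trace lists the resulting tasks and times in order. The numbers $\eta_t$ and $\nu_t$ are unknown. Most true events may be lost, and spurious entries may outnumber the true ones. If there are no spurious entries, the order alone suffices, since all times can be set to 0.

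## 3. LEARNING GUARDED WORKFLOWS

The learner outputs a test for each $b\in\{1,\dots,n,\dashv\}$. A word is *accepted* if each of its steps $(b,x)$ passes the test for $b$. Put
$$W=2nkL/\eta,\qquad h=\min\{\kappa,\lfloor\log_2(n+1)\rfloor\}.$$

**THEOREM 1.** *Consider a guarded workflow of degree $k$ and overlap at most $\kappa$, with any distribution of instances and any error rates as in Section 2.4. Given $n,k,\kappa,L,\eta$, numbers $\varepsilon,\delta\in(0,1/2]$ and*
$$m=W^{O(kh)}\,\varepsilon^{-8}\log(1/\delta)$$
*traces, the algorithm LearnGuards runs in time polynomial in $m$. With probability at least $1-\delta$, its output has the following properties.*

*(a) Precision. Every accepted word, of any length, is a run.*

*(b) Fitness. The true run of a new instance is accepted with probability at least $1-\varepsilon$.*

*(c) Rediscovery. There is a set of at most $(n+1)^{k+1}$ runs, depending only on the workflow and $L$, such that if each has probability at least $\varepsilon$, then every run of length at most $L$ is accepted.*

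For safe free-choice nets without self-loops and for nested workflows, $k=h=1$, so the bound is a fixed polynomial. For all balanced safe nets it is $W^{O(\log n)}$. In (c), none of the distinguished runs needs to appear intact in the log.

### 3.1 MAIN ALGORITHM

> **Algorithm** *LearnGuards*
>
> 1. Estimate a series $H$ that collects the frequencies and spacings of short subsequences of traces.
> 2. Compute a quadratic form $Q$ that is small on laws and large on linear forms that are far from constant on true runs.
> 3. By linear programming, choose error rates $\theta$ under which the forms favored by $Q$ appear conserved.
> 4. Correct for $\theta$ and compute, for each $b$, a quadratic form $Q_b$ that is small on the guards of $b$.
> 5. Accept a step $(b,x)$ if all polynomials favored by $Q_b$ nearly vanish at $x$.

Two facts make this work. First, the equation that expresses a law in terms of observed statistics contains products of its unknown coefficients with unknown rates. Step 2 treats each product as a new unknown, which makes the equation linear. This relaxation introduces no false laws. Each extra term describes a run with one event removed or added, and such a word violates a true law.

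Second, the rates found in Step 3 may be far from the true ones. We prove that they can differ substantially only in directions that leave the relevant statistics almost unchanged. Such differences do not affect which guards hold. Appendix C gives a small example.

### 3.2 ALGORITHM DETAILS

Let $d=20kh$. Let $\tau^{1/8}$ be the largest power of $1/2$ such that $\tau^{1/4}\le\varepsilon W^{-C_0kh}$, where $C_0$ is a sufficiently large absolute constant.

We use formal power series in noncommuting letters $Y_1,\dots,Y_n,S$. Write $\langle f\rangle$ for the constant term of $f$, and $|f|_j$ for the Euclidean norm of its coefficients on words of length at most $j$. For vectors and ordinary polynomials, $|\cdot|$ is the Euclidean norm of the coefficients.

A *derivation* is a linear map, acting word by word, with $X(fg)=(Xf)g+f(Xg)$. It is specified by its values on the letters. Letters that are not mentioned go to 0.

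**Step 1.** The times of a timed word $\omega=t_1\cdots t_r$ cut $[0,1]$ into gaps of lengths $g_0,\dots,g_r$. Define
$$G_\omega(Z,R)=e^{g_0R}Z_{t_1}e^{g_1R}\cdots Z_{t_r}e^{g_rR},\qquad H=\mathbb E\,G_{\rm trace}(1+Y,S),$$
where $1+Y$ stands for $(1+Y_t)_t$. For instance, the coefficient of $Y_1Y_2$ in $H$ is the expected number of pairs of entries in which task 1 precedes task 2. Estimate each coefficient of length at most $d$ by a median of means, and call the result $\hat H$.

**Step 2.** For $c,w,z\in\mathbb R^n$, let $X_{c,w,z}$ be the derivation
$$Y_t\mapsto c_tY_t+w_t\quad(1\le t\le n),\qquad S\mapsto\textstyle\sum_tz_tY_t.$$
Put $\hat\rho(X)=X\hat H-\langle X\hat H\rangle\hat H$. Compute the positive definite quadratic form
$$Q(c)=\min_{w,z}\Big\{|c|^2+|w|^2+|z|^2+\tau^{-2}\,|\hat\rho(X_{c,w,z})|_{d-1}^2\Big\}.$$

**Step 3.** A *guess* is a pair $\theta=(u,v)\in[1,1/\eta]^n\times[0,L]^n$. The correct guess $\theta^*$ has $u_t=1/\eta_t$ and $v_t=\nu_t$. Let $X_c^\theta$ be $X_{c,w,z}$ with $w_t=c_tu_t$ and $z_t=-c_tv_t$.

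Compute a $Q$-orthogonal basis $c^1,\dots,c^n$ with $1\le Q(c^j)\le4$. Choose $\theta$ to minimize the largest absolute coefficient of $\hat\rho(X^\theta_{c^j})$, over all $j$ and all words of length less than $d$. These coefficients are affine in $\theta$, so this is a linear program.

**Step 4.** Introduce a further letter $\#$, and define the derivations
$$N_t^\theta:\ Y_t\mapsto u_t+Y_t,\quad S\mapsto-v_t(u_t+Y_t),$$
$$V_b^\theta:\ Y_b\mapsto\#,\quad S\mapsto-v_b\#.$$
The $N_t^\theta$ commute with each other. On words containing one $\#$, let $X^<$ denote the action of $X$ on the left part only, so that $X^<(f\#g)=(Xf)\#g$.

For a polynomial $q$, put
$$O^\theta_{b,q}=q(N^\theta)^{<}\,V_b^\theta\quad\text{for a task }b,\qquad O^\theta_{\dashv,q}=q(N^\theta).$$
On polynomials of degree at most $k$, compute the positive definite form
$$Q_b(q)=|q|^2+\tau^{-1}\,|O^\theta_{b,q}\hat H|_{5k}^2.$$

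**Step 5.** Let $\mathbf m(x)$ be the vector of monomials of degree at most $k$. Accept the step $(b,x)$ if
$$\Lambda_b(x):=\max_{q\ne0}\frac{q(x)^2}{Q_b(q)}=\mathbf m(x)^{\top}Q_b^{-1}\mathbf m(x)\ \le\ \tau^{1/4}.$$

### 3.3 PRACTICAL MATTERS

**Returning a net.** For $k=1$, the output can be converted to a Petri net with arc weights and self-loops. Take a rational $Q_b$-orthogonal basis $f_0,\dots,f_n$ with $1\le Q_b(f_i)\le4$, and test instead that $|f_i(x)|\le2\tau^{1/8}$ for all $i$. The old test implies the new one. The new one implies $\Lambda_b(x)\le4(n+1)\tau^{1/4}$, which suffices for the proof of (a).

After clearing denominators, each inequality reads $c\cdot x+c_0\ge0$. Represent it by a place that initially holds $K+c_0$ tokens, where $K=|c_0|+(L+1)\max_t|c_t|$. Each task $t$ changes this place by $c_t$, and $b$ additionally requires $K$ tokens to be present. The place blocks no other task within the first $L$ events. In the resulting net, which has $2(n+1)^2$ places, the words $\sigma$ for which $\sigma\dashv$ can fire satisfy (a)–(c).

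**Aborted instances.** Suppose a closing task occurs once in each completed instance, never in an aborted one, and has no spurious entries. The traces that contain it then follow Section 2.4, with the distribution conditioned on completion.

**Other processes.** The proof uses laws and guards only on runs of positive probability. So it also applies to a process with silent or duplicated tasks, provided its laws cover every task with overlap at most $\kappa$. Part (b) still holds, and the output obeys every guard of the permitted degree and size that the process obeys.

## 4. A LOWER BOUND

The factor $h$ in the exponent cannot be removed, even with unlimited computation and any form of output.

**THEOREM 2.** *For every $j\ge2$ and $\eta\in(0,1/2]$, there are two safe nets of overlap at most $j$, on the same $n$ tasks with $2^j\le n\le3\cdot4^j$, with the following property. For suitable distributions on runs of length at most $n$, recording probabilities at least $\eta$, and no spurious entries, any learner that achieves (a) and (b) on both nets with $\varepsilon=1/2$ and $\delta=1/3$ needs at least $\frac12(2\eta)^{-j}$ traces.*

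The nets do not depend on $\eta$. Taking $\eta=1/n$ gives a lower bound of $W^{\Omega(h)}=n^{\Omega(\log n)}$. For safe nets, Theorem 1 is therefore optimal up to the constant in the exponent. The next result shows that this cost comes from not knowing the rates.

**THEOREM 3.** *If the rates $\eta_t$ and $\nu_t$ are given, the conclusions of Theorem 1 hold for every guarded workflow of degree $k$, balanced or not, with $m=W^{O(k)}\varepsilon^{-8}\log(1/\delta)$.*

## 5. RELATED WORK

The mining of workflow logs goes back to Agrawal et al. [1]. Van der Aalst et al. [16] posed the rediscovery problem and solved it for a class of structured nets. Leemans et al. [12] did so for a class of block-structured models with loops. Both theorems assume correct traces that exhibit every direct succession. The class of [12] includes loops that need silent transitions, and is incomparable with ours.

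Hiraishi [8] constructs a class of safe nets from correct firing sequences. Region-based methods [4] fit general nets to a given log, and Esparza et al. [7] learn nets with the help of a teacher. Mannel and van der Aalst [13] filter infrequent behavior while guaranteeing that a prescribed fraction of the observed log can be replayed. Our guarantees concern the unobserved true runs. They are of the kind called for by van der Werf et al. [17]. We know of no earlier polynomial guarantee for cyclic, concurrent workflows when events are lost at unknown rates.

The model of task-dependent loss, and the aim of learning structure without fitting a latent variable model, come from [15]. That work also treats two matters that we do not: errors in the recorded order, and the use of independence to detect parallel tasks that always occur in the same order. We recover sets of runs. Lee et al. [11] analyze what such sequential information leaves undetermined about concurrency.

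Without noise, learning linear guards amounts to taking affine hulls, an idea used in grammatical inference by Clark et al. [6]. Exact synthesis of elementary nets is NP-complete [3], and Schmitt [14] showed that passing to a larger class of nets reduces synthesis to linear algebra. We likewise return a model from a larger class.

Several of our tools are borrowed. The series $H$ is a version of the expected signature [5]. Kayal [9] undoes unknown changes of variables by computing the Lie algebra of a polynomial, and Steps 2 and 3 follow that idea with truncated, noisy data and a change of variables that need not be identifiable. Step 5 uses a regularized inverse Christoffel function [10]. Interpolation in logarithmic degree with quasi-polynomial coefficients comes from Wigderson and Yehudayoff [18]; we include a short proof of the version needed. Part (c) uses barycentric spanners [2].

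## 6. CONCLUSION

A workflow in which every task takes part in a conservation law can be learned from logs with missing and spurious entries, with no knowledge of the error rates beyond crude bounds. The cost is polynomial when the degree and overlap are bounded. For general balanced safe nets, quasi-polynomial cost is both sufficient and necessary.

Our exponents are large, and we make no claim that the algorithm is practical as written. Reducing them is one open problem. Others are to allow misplaced timestamps and losses that depend on the state of the process.

## APPENDIX

## A. PROOFS OF THEOREMS 1 AND 3

Write $a\lesssim b$ if $a\le W^{Ckh}b$ for an absolute constant $C$ that does not depend on $C_0$. Since $h\le n$, we have $d\le W^{O(1)}$, and the number of words of length at most $d$ is $\lesssim1$.

One estimate is used throughout. Suppose a derivation $X$ sends letters to affine expressions with coefficients at most $B$ in absolute value. It changes or deletes one letter at a time. Its matrix on words of length at most $d$ therefore has absolute row and column sums at most $W^{O(1)}B$, and
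$$|Xf|_j\le W^{O(1)}B\,|f|_{j+1}\qquad(j<d).\tag{1}$$
The same holds for $X^<$. So a product of $O(kh)$ such operators with $B\le W^{O(1)}$ has norm $\lesssim1$ and uses at most one extra level per factor.

The first lemma shows that both kinds of noise amount to an affine change of letters. For a true instance $\omega=t_1\cdots t_r$, put
$$Z_t=1/\eta_t+Y_t,\qquad R=S+\textstyle\sum_t\nu_tY_t,\qquad F_\omega=\eta_{t_1}\cdots\eta_{t_r}\,G_\omega(Z,R).$$

**LEMMA 1.** *We have $H=\mathbb EF_\omega$, $\langle F_\omega\rangle=1$ and $|F_\omega|_d\lesssim1$. With $W^{O(kh)}\tau^{-2}\log(1/\delta)$ traces, $|\hat H-H|_d\le\tau$ holds with probability at least $1-\delta$.*

**Proof** Condition on $\omega$. Using $e^{gS}e^{g'S}=e^{(g+g')S}$, cut $G_{\rm trace}(1+Y,S)$ at the true events, whether recorded or not. The resulting factors are independent. A true occurrence of $t$ contributes $1+Y_t$ or $1$, with mean $\eta_tZ_t$.

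In a gap of length $g$, expand the factors $1+Y_t$ of the spurious entries. The factorial moment measures of a Poisson process are products of its intensity. Hence the terms with $j$ letters $Y$ have total mean
$$\int_{0<s_1<\dots<s_j<g}e^{s_1S}(\nu\cdot Y)e^{(s_2-s_1)S}\cdots(\nu\cdot Y)e^{(g-s_j)S}\,ds.$$
The sum over $j$ is the Duhamel expansion of $e^{g(S+\nu\cdot Y)}=e^{gR}$. Thus $F_\omega$ is the conditional mean of $G_{\rm trace}(1+Y,S)$.

If the trace has $U$ entries, each coefficient of $G_{\rm trace}(1+Y,S)$ of length at most $d$ is a sum of at most $(1+U)^d$ numbers in $[0,1]$. Given $\omega$, the variable $U$ is at most $L$ plus a Poisson variable of mean at most $nL$. So $\mathbb E[(1+U)^{2d}\mid\omega]\le(1+L+nL+2d)^{2d}\lesssim1$. This bounds $|F_\omega|_d$ and the variance of each coefficient. The median-of-means bound and a union bound finish the proof. □

From now on, assume that $|\hat H-H|_d\le\tau$.

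A derivation can equally be specified by its values on $Z_1,\dots,Z_n,R$. In these coordinates, with unmentioned ones going to 0, define
$$N_t:Z_t\mapsto Z_t,\qquad P_t:Z_t\mapsto1,\qquad I_t:R\mapsto Z_t,\qquad J:R\mapsto1.$$
The first three count, remove and insert an occurrence of $t$, and $N_t=N_t^{\theta^*}$. Evaluating on the coordinates gives
$$[N_t,P_t]=-P_t,\qquad[N_t,I_t]=I_t,\qquad[P_t,I_t]=J,$$
and shows that all other pairs commute.

The gaps sum to 1, so $JF_\omega=F_\omega$. If $\omega$ has count vector $x$, then $N_tF_\omega=x_tF_\omega$. Hence, for every polynomial $f$, with $e_t$ the $t$th unit vector,
$$\begin{aligned}f(N)F_\omega&=f(x)F_\omega,\\ f(N)P_tF_\omega&=f(x-e_t)P_tF_\omega,\\ f(N)I_tF_\omega&=f(x+e_t)I_tF_\omega.\end{aligned}\tag{2}$$

The next lemma builds a polynomial that detects a single removal or insertion. It is used only in the analysis.

**LEMMA 2.** *There are laws $\ell_1,\dots,\ell_s$ with $s\le n$, and polynomials $\psi_p$ with $\deg\psi_p<4kh$ and $\|\psi_p\|\lesssim1$, such that $\psi=\sum_p\psi_p\ell_p$ satisfies $\|\psi\|\lesssim1$ and, for every $t$,*
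$$\psi(N)H=0,\qquad\psi(N)P_tH=P_tH,\qquad\psi(N)I_tH=I_tH.\tag{3}$$

**Proof** Take laws that witness the overlap, and retain one covering law for each task. Write the retained laws as $\ell_p=A_p\cdot x-a_p$. Each vanishes on a run of length at most $L$, so $\|\ell_p\|\le k(n+L)\le W$. Let $\pi_t\in\{0,1\}^s$ indicate the laws that cover $t$.

We first find a polynomial $\Phi$ with $\deg\Phi\le h$ and $\|\Phi\|\le W^{O(h)}$, such that $\Phi(0)=1$ and $\Phi(\pi_t)=0$ for all $t$. If $h=\kappa$, take
$$\Phi(y)=\prod_{j=1}^\kappa\Big(1-\frac1j\sum_py_p\Big).$$
Otherwise apply the following claim with $j=h$ and $B=\{0,\pi_1,\dots,\pi_n\}$.

*Claim.* If $B\subseteq\{0,1\}^s$ has fewer than $2^{j+1}$ points, every $g:B\to[-1,1]$ agrees on $B$ with a polynomial of degree at most $j$ and norm at most $(5s)^j$.

For $j=0$, a constant suffices. For $j>0$, choose for each $p$ a literal $\lambda_p\in\{y_p,1-y_p\}$ that equals 1 on at most half of $B$, and let $B_p$ be the subset where it does. At most one point of $B$ makes all the literals vanish. Let $g_0$ be the value of $g$ there, or 0 if there is no such point. By induction, some $f_p$ of degree at most $j-1$ and norm at most $(5s)^{j-1}$ agrees on $B_p$ with $(g-g_0)/(2\sum_i\lambda_i)$. Then $g_0+2\sum_p\lambda_pf_p$ agrees with $g$ on $B$. Its norm is at most $1+4s(5s)^{j-1}\le(5s)^j$, which proves the claim.

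Let $\chi$ be the polynomial of degree at most $2k$ that equals 1 on $-k,\dots,-1$ and 0 on $0,\dots,k$. Lagrange's formula gives $\|\chi\|\le k(k+1)^{2k}$. Put
$$\Psi(y)=1-\Phi\big(\chi(y_1),\dots,\chi(y_s)\big)\,\Phi\big(\chi(-y_1),\dots,\chi(-y_s)\big).$$
This has degree at most $4kh$, norm $\lesssim1$ and no constant term. Assigning each monomial to one of its variables gives $\Psi=\sum_py_p\Psi_p$. Substitute $y_p=\ell_p$ to obtain $\psi$ and $\psi_p$.

If $x$ is the count vector of a run, then $\psi(x)=0$. At $x\pm e_t$ we have $\ell_p=\pm A_{pt}$, so one of the two factors in $\Psi$ is $\Phi(\pi_t)=0$. Thus $\psi(x\pm e_t)=1$. Taking expectations in (2) gives (3). □

Put $\rho(X)=XH-\langle XH\rangle H$. This is linear in $X$, and $\rho(J)=0$. By (1) and Lemma 1,
$$|\hat\rho(X_{c,w,z})-\rho(X_{c,w,z})|_{d-1}\lesssim\tau\,|(c,w,z)|.\tag{4}$$
The derivations $X_c^\theta$ and $c\cdot N^\theta$ differ by a multiple of $J$, so $\rho(X_c^\theta)=\rho(c\cdot N^\theta)$.

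We can now show that the relaxation in Step 2 is sound.

**LEMMA 3.** *(i) If $A\cdot x-a$ is a law, then $Q(A)\lesssim1$. (ii) For every $c$, the count vector $x$ of a random instance satisfies $\operatorname{Var}(c\cdot x)\lesssim\tau Q(c)$.*

**Proof** (i) We have $(A\cdot N)H=aH$, so $\rho(X_A^{\theta^*})=0$. Use the corresponding $w,z$ in the definition of $Q(A)$, and apply (4).

(ii) Let $w,z$ attain $Q(c)$, and put $X=X_{c,w,z}$. Then $|(c,w,z)|\le\sqrt{Q(c)}$, and (4) gives $|\rho(X)|_{d-1}\lesssim\tau\sqrt{Q(c)}$. Evaluating $X$ on $Z_t$ and $R$ shows that
$$X=c\cdot N+\sum_t(w_t-c_t/\eta_t)P_t+\sum_t(z_t+\nu_tc_t)I_t+\lambda J$$
for a scalar $\lambda$ with $|\lambda|\lesssim\sqrt{Q(c)}$.

Put $f(x)=c\cdot x+\lambda-\langle XH\rangle$, so that $\|f\|\lesssim\sqrt{Q(c)}$. Then $\rho(X)$ equals $f(N)H$ plus a linear combination of the series $P_tH$ and $I_tH$. By (3), the operator $1-\psi(N)$ fixes the first term and annihilates the others. Therefore
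$$\operatorname{Var}(c\cdot x)\le\mathbb Ef(x)^2=\big\langle f(N)\,(1-\psi(N))\,\rho(X)\big\rangle\lesssim\tau Q(c).$$
The last step uses (1) and $4kh+1\le d-1$. □

Let $\theta=(u,v)$ now be the guess chosen in Step 3. Describe its error by
$$\alpha_t=u_t-1/\eta_t,\qquad\beta_t=v_t-\nu_t,\qquad T=\textstyle\sum_t(\alpha_tP_t+\beta_tI_t).$$
Write $\operatorname{ad}X=TX-XT$. The commutation rules give
$$\operatorname{ad}N_t=\alpha_tP_t-\beta_tI_t,\qquad\operatorname{ad}^2N_t=-2\alpha_t\beta_tJ,\qquad\operatorname{ad}^3N_t=0.$$
On the other hand, $N_t^\theta$ sends $Z_t$ to $Z_t+\alpha_t$ and $R$ to $-\beta_t(Z_t+\alpha_t)$. Hence
$$N_t^\theta=N_t+\operatorname{ad}N_t+\tfrac12\operatorname{ad}^2N_t.\tag{5}$$
The errors $\alpha$ and $\beta$ need not be small. The next lemma says that their action on $H$ is small.

**LEMMA 4.** $|TH|_{12k}\lesssim\sqrt\tau$.

**Proof** For any $c$,
$$\rho(c\cdot N)=\mathbb E\big[(c\cdot x-\mathbb E[c\cdot x])F_\omega\big].$$
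By Cauchy–Schwarz and Lemmas 1 and 3(ii), $|\rho(c^j\cdot N)|_{d-1}\lesssim\sqrt\tau$ for each basis vector $c^j$. Since $|c^j|\le2$, estimate (4) shows that $\theta^*$ has objective value $\lesssim\sqrt\tau$ in Step 3. The chosen $\theta$ does at least as well. Applying (4) again gives $|\rho(c^j\cdot N^\theta)|_{d-1}\lesssim\sqrt\tau$.

Take a law $\ell_p=A_p\cdot x-a_p$ from Lemma 2, and write $A_p=\sum_j\gamma_jc^j$. By orthogonality and Lemma 3(i), $\sum_j\gamma_j^2\le Q(A_p)\lesssim1$. Hence
$$|\rho(A_p\cdot N^\theta)|_{d-1}\lesssim\sqrt\tau.$$

Since $\ell_p(N)H=0$, we have $\operatorname{ad}(A_p\cdot N)H=-\ell_p(N)TH$. By (5) and $JH=H$, the series $\rho(A_p\cdot N^\theta)$ therefore equals $-\ell_p(N)TH$ plus a multiple of $H$. By (3), $\psi(N)$ annihilates $H$ and fixes $TH$. So
$$TH=\psi(N)^2\,TH=-\sum_p\psi(N)\,\psi_p(N)\,\rho(A_p\cdot N^\theta).$$
Each $\psi\psi_p$ has norm $\lesssim1$ and degree at most $8kh-1$. Apply (1), noting that $d-8kh\ge12k$. □

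It remains to transfer guards between the true rates and the guessed ones. For a function $f$ of count vectors, define
$$\mu_b(f)=\mathbb E\sum_{x\,:\,(b,x)\text{ is a step of }\omega}f(x).$$

**LEMMA 5.** *Let $b\in\{1,\dots,n,\dashv\}$. (i) If $q\in\Gamma_b$, then $Q_b(q)\lesssim1$. (ii) If $\deg q\le k$, then $\mu_b(q^2)\lesssim\sqrt\tau\,Q_b(q)$.*

**Proof** Write $O=O_{b,q}^{\theta^*}$ and $O'=O_{b,q}^{\theta}$. Extend the derivation $T$ by $T\#=0$, so that it acts on both sides of $\#$. Then $\operatorname{ad}(X^<)=(\operatorname{ad}X)^<$.

For a task $b$, the derivation $V_b=V_b^{\theta^*}$ sends $Z_b$ to $\#$ and the other coordinates to 0. Both $\operatorname{ad}V_b$ and $V_b^\theta-V_b$ send $R$ to $-\beta_b\#$ and every $Z_t$ to 0. It follows that $V_b^\theta=V_b+\operatorname{ad}V_b$ and $\operatorname{ad}^2V_b=0$.

Together with (5), this shows that $\exp(\operatorname{ad})$ takes each factor of each monomial of $O$ to the corresponding factor in $O'$. Since $\operatorname{ad}$ obeys the Leibniz rule on compositions, $\exp(\operatorname{ad})$ is multiplicative on these factors, and $\operatorname{ad}^{2k+2}O=0$. For every $b$, including $\dashv$, we obtain
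$$O'=\sum_{j=0}^{2k+1}\frac{\operatorname{ad}^jO}{j!},\qquad O=\sum_{j=0}^{2k+1}\frac{(-1)^j\operatorname{ad}^jO'}{j!}.$$
Now expand
$$(\operatorname{ad}^jO)H=T^j(OH)+\sum_{i=1}^j(-1)^i\binom ji\,T^{j-i}\,O\,T^{i-1}(TH),$$
and do the same for $O'$. Each operator applied to $TH$ here uses at most $3k+1$ extra levels. So (1) and Lemma 4 give
$$|O'H|_{5k}\lesssim|OH|_{7k+1}+\sqrt\tau\,|q|,\tag{6}$$
$$|OH|_{k+1}\lesssim|O'H|_{5k}+\sqrt\tau\,|q|.\tag{7}$$
We also have $|O'(\hat H-H)|_{5k}\lesssim\tau|q|$.

Next we compute $O$ directly. For a task $b$, the series $OF_\omega$ has one term for each step $(b,x)$ of $\omega$. That term is $q(x)$ times the product $F_\omega$ with the corresponding factor $Z_b$ replaced by $\#$. Its coefficient on the one-letter word $\#$ is $\eta_bq(x)$. For $b=\dashv$, we simply have $OF_\omega=q(x(\omega))F_\omega$. These formulas hold for polynomials of any degree.

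(i) If $q\in\Gamma_b$, the formulas give $OH=0$. By (6), $|O'\hat H|_{5k}\lesssim\sqrt\tau\,|q|$. Since $|q|\le(2kn)^k\lesssim1$, we get $Q_b(q)\lesssim1$.

(ii) By the definition of $Q_b$, we have $|q|\le\sqrt{Q_b(q)}$ and $|O'\hat H|_{5k}\le\sqrt{\tau Q_b(q)}$. So (7) gives $|OH|_{k+1}\lesssim\sqrt{\tau Q_b(q)}$. Apply the formulas above to $q^2$. For a task $b$, they show that $\eta_b\mu_b(q^2)$ is the coefficient of $\#$ in $q(N)^<OH$. For $b=\dashv$, they show that $\mu_b(q^2)=\langle q(N)OH\rangle$. In both cases (1) yields
$$\mu_b(q^2)\lesssim|q|\,|OH|_{k+1}\lesssim\sqrt\tau\,Q_b(q).\qquad\square$$

**Proof of Theorem 1** Choose $C_0$ larger than the absolute constants implicit in the three estimates below.

(a) Suppose the step $(b,x)$ is accepted, and let $q\in\Gamma_b$. By Lemma 5(i),
$$q(x)^2\le\Lambda_b(x)\,Q_b(q)\lesssim\tau^{1/4}.$$
So $q(x)^2<1$. Since $q(x)$ is an integer, it is 0. Hence every accepted word is a run.

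(b) We have $\Lambda_b=\sum_iq_i^2$ for any $Q_b$-orthonormal basis $(q_i)$, and such a basis has at most $(n+1)^k$ elements. Lemma 5(ii) gives $\mu_b(\Lambda_b)\lesssim\sqrt\tau$. By Markov's inequality, the expected number of rejected steps of an instance is at most
$$\sum_b\tau^{-1/4}\mu_b(\Lambda_b)\lesssim\tau^{1/4}.$$
It is therefore at most $\varepsilon$.

(c) Fix $b$, and consider the finitely many $x$ for which $(b,x)$ is a step of a run of length at most $L$. Choose $x^1,\dots,x^s$ among them so that the vectors $\mathbf m(x^i)$ form a basis of maximal volume for the span of all these $\mathbf m(x)$. Then $s\le(n+1)^k$. By Cramer's rule, each such $\mathbf m(x)$ is a combination of the $\mathbf m(x^i)$ with coefficients in $[-1,1]$.

For each $b$ and $i$, select one run of length at most $L$ that contains the step $(b,x^i)$. This selects at most $(n+1)^{k+1}$ runs. If each has probability at least $\varepsilon$, then for all such $x$ and all $q$ of degree at most $k$,
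$$q(x)^2\le s\sum_iq(x^i)^2\le\frac s\varepsilon\,\mu_b(q^2)\lesssim\frac{\sqrt\tau}{\varepsilon}\,Q_b(q).$$
By the choice of $\tau$, this gives $\Lambda_b(x)\le\tau^{1/4}$, so the step is accepted.

The sample bound follows from Lemma 1. For the running time, read the times and compute $\hat H$ to $O(\log m)$ bits, absorbing the rounding error into $\tau$. Steps 2–5 then consist of rational linear algebra and one linear program, all in dimension $W^{O(kh)}$. **Q.E.D.**

**Proof of Theorem 3** Set $h=1$, skip Steps 2 and 3, and use $\theta=\theta^*$. Then $T=0$, so the conclusion of Lemma 4 holds trivially and Lemmas 2 and 3 are not needed. Balance is used nowhere else. **Q.E.D.**

## B. PROOF OF THEOREM 2

We use the standard fact that a uniformly random even subset and a uniformly random odd subset of $\{1,\dots,j\}$ have the same distribution when restricted to any $j-1$ elements.

**One block.** There is a task $a_B$ for each nonempty $B\subseteq\{1,\dots,j\}$, and there are tasks $b_1,\dots,b_j$. Block 0 has places $\mathit{idle}_i$ and $\mathit{busy}_i$ for $1\le i\le j$. Task $a_B$ moves a token from $\mathit{idle}_i$ to $\mathit{busy}_i$ for every $i\in B$, and $b_i$ moves token $i$ back. Initially and finally, each idle place holds one token and the busy places are empty.

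Block 1 has one more place, which initially holds one token and is finally empty. Every $a_B$ consumes this token. Both blocks are safe. The laws of the idle and busy places cover $a_B$ exactly $|B|$ times and $b_i$ once, so the overlap is at most $j$.

Let $\sigma_B$ be $a_B$ followed by the $b_i$ with $i\in B$, in increasing order. Let $\sigma_\emptyset$ be the empty word. All of these are runs of both blocks, except that $\sigma_\emptyset$ is not a run of block 1. All event times are 0.

Put $K=3\cdot2^{j-1}-1$. In block $e\in\{0,1\}$, give $\sigma_B$ the probability
$$\frac{\mathbf 1[B\ne\emptyset]+\mathbf 1[\,|B|\equiv e\bmod2\,]}{K}.$$
Record $a_B$ with probability $1/2$ if $\sigma_B$ has probability $2/K$, and always otherwise. Record each $b_i$ with probability $\eta$.

In both blocks, each $a_B$ appears in the trace with probability $1/K$, and the rest of the trace then has the same distribution. With the remaining probability $2^{j-1}/K$, no $a_B$ appears, and $B$ is uniform among the sets of parity $e$. In that case, toss a recording coin for every $b_i$, whether or not $i\in B$. Unless all $j$ coins succeed, the trace reveals $B$ on at most $j-1$ elements and has the same distribution in both blocks. So the two trace distributions are within total variation distance $2^{j-1}\eta^j/K$.

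**The nets.** Net $e$ is the disjoint union of $K$ copies of block $e$. An instance concatenates independent runs of the copies. There are $n=K(2^j-1+j)$ tasks, so $2^j\le n\le3\cdot4^j$, and instances have length at most $K(j+1)\le n$. Logs of $m$ traces from the two nets are within total variation distance $m\,2^{j-1}\eta^j$.

Let $\mathcal E$ be the event that the learner accepts some word containing no task of one of the copies. For net 1, property (a) excludes $\mathcal E$, so $\Pr(\mathcal E)\le1/3$. For net 0, the probability that no copy has an empty run is $(1-1/K)^K<1/2$. Property (b) therefore implies $\mathcal E$, so $\Pr(\mathcal E)\ge2/3$.

It follows that $m\,2^{j-1}\eta^j\ge1/3$, and so $m\ge\frac23(2\eta)^{-j}$. **Q.E.D.**

## C. AN ALGORITHMIC EXAMPLE

Suppose task 1 is chosen with probability $\pi$ and task 2 otherwise, after which task 3 is performed. There are no spurious entries. To simplify, we set $S=0$, fix $z=v=0$, and use exact statistics. With $p_1=\pi\eta_1$ and $p_2=(1-\pi)\eta_2$,
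$$H=(1+p_1Y_1+p_2Y_2)(1+\eta_3Y_3).$$
The log determines $p_1$ and $p_2$, but in general it does not determine $\pi$, $\eta_1$ or $\eta_2$.

In Step 2, the residual vanishes exactly when $X$ multiplies each factor of $H$ by a scalar. This happens when
$$c_1=c_2=p_1w_1+p_2w_2,\qquad c_3=\eta_3w_3.$$
The solutions $c$ are spanned by $(1,1,0)$ and $(0,0,1)$. These are the coefficient vectors of the true laws $x_1+x_2-1$ and $x_3-1$.

Step 3 finds $u_3=1/\eta_3$ and some point on the line $p_1u_1+p_2u_2=1$. That point need not give the true rates. Whichever one is chosen, the coordinates $Z_t'=u_t+Y_t$ satisfy
$$H=\eta_3\,(p_1Z_1'+p_2Z_2')\,Z_3'.$$
In Step 4, therefore,
$$O^\theta_{3,q}H=\eta_3\big(p_1q(e_1)Z_1'+p_2q(e_2)Z_2'\big)\#.$$
This is zero exactly when $q(e_1)=q(e_2)=0$. The affine guards found for task 3 are spanned by $x_1+x_2-1$ and $x_3$. They say that task 3 may be performed once, after exactly one of tasks 1 and 2.
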